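# Sharp Depth Bounds for Decoupled-Gate Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decoupled-Gate Network (DGN) is a recurrent architecture that satisfies Incremental Input-to-State Stability (δISS) for all parameter values. Its units do not interact within a layer, and depth is expected to compensate. This paper determines how much depth is needed in two regimes. First, we characterize the continuous, strictly proper plants that one layer, with unrestricted width and weights, approximates on a finite horizon from the zero state. With up to three inputs, every such plant is approximable. With four inputs, there is a δISS plant on which no single layer beats the zero predictor under orthogonally invariant random inputs. Second, we bound the infinity norms of the weight matrices by $M$, leaving widths and biases free. We prove a δISS estimate that is uniform over this class and has optimal decay and gain exponents. At fixed error $\varepsilon\le1/4$, the largest time constant of a first-order lag that $L$ layers reproduce for all time is of order $M^{3^L-1}$ as $M\to\infty$.

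## I. Introduction

Recurrent Neural Networks (RNNs) intended for control must be both accurate and stable. The Chaos-Free Network (CFN) of Laurent and von Brecht [1] is a gated RNN with simple unforced dynamics. De Carli, Previtali, Mazzoleni and Previdi [2] gave a sufficient condition for its δISS. By removing the state from the gates, they obtained the DGN, which always meets that condition. They argue that depth restores the expressivity lost in a single layer, but do not quantify this. Their δISS gains also grow exponentially with the forget-gate bias.

More is known for models that are linear in the state, such as the minimal gated RNNs of [3]. One diagonal layer of this kind is not universal [4], while linear recurrences followed by static nonlinearities are [5]–[7]. Input and state gating have been separated for scalar models in [8]. The DGN, however, applies a hyperbolic tangent to its state at every step, so the limitations proved in [4], [8] do not cover it.

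In this work, we show that this nonlinearity has two opposite effects. First, it makes one layer *universal on finite horizons for strictly proper plants with at most three inputs*, although the units are scalar and uncoupled and the readout is linear. The number three is optimal, and we identify the approximable plants for every number of inputs. Second, it limits memory in a way that no choice of widths or biases can undo. Under a fixed, sufficiently large weight bound, reproducing a first-order lag with time constant $\tau$ to a fixed error of at most $1/4$ takes exactly $\log_3\ln\tau+O(1)$ layers. The lower bound also covers every CFN certified by [2].

Some ingredients have precedents. The duality argument follows Cybenko [9], and algebraic obstructions to density are classical for ridge functions [10]. The main new step is a resonance argument that extracts three input channels from one scalar state. Slower decay in higher CFN layers was observed in [1], with a bound that depends on the gate values. The exponents $1/2,1/6,1/18,\dots$ are known from bifurcations in feed-forward chains [11]. Here they give the worst case over all widths, biases and inputs.

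Section II states the problem and Section III recalls the networks. Section IV presents the results, Section V gives examples, and Section VI lists what remains open.

## II. Preliminaries and problem statement

### A. Notation and preliminaries

We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $\circ$ for the element-wise product, and $\langle Z,U\rangle=\operatorname{tr}(Z^\top U)$. The functions $\sigma(x)=1/(1+e^{-x})$ and $\phi(x)=\tanh x$ act component-wise. Inputs take values in $\mathcal U=[-1,1]^{n_u}$.

### B. Problem statement

A *plant* is a sequence of continuous maps $G_k:\mathcal U^k\to\mathbb R$, with $G_0$ constant and
$$y_k=G_k(U),\qquad U=[u_0\ \cdots\ u_{k-1}]\in\mathbb R^{n_u\times k}.$$
Plants are thus strictly proper: $y_k$ does not depend on $u_k$. They include all systems
$$x_{k+1}=w(x_k,u_k),\qquad y_k=o(x_k),\tag{1}$$
with continuous $w,o$ and a fixed initial state.

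**Definition 1 (δISS).** System (1) is δISS on a compact invariant set $\mathcal X$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories in $\mathcal X$ satisfy
$$\|x_k^{\rm a}-x_k^{\rm b}\|\le\beta(\|x_0^{\rm a}-x_0^{\rm b}\|,k)+\gamma\Big(\max_{z<k}\|u_z^{\rm a}-u_z^{\rm b}\|\Big).$$

**Definition 2 (Approximation).** A network with output $\hat y$, started from the zero state, has *error at most $\varepsilon$ on horizon $N\le\infty$* if $|\hat y_k-y_k|\le\varepsilon$ for all inputs and all $0\le k<N$. A class of networks *approximates* a plant if it contains such a network for every $\varepsilon>0$.

## III. Chaos-free and decoupled-gate networks

Layer $l\in\{1,\dots,L\}$ of a CFN, with the layer index omitted, is
$$\begin{aligned}
h_{k+1}&=f_k\circ\phi(h_k)+i_k\circ\tilde h_k, & \tilde h_k&=\phi(W_{\tilde h}\tilde u_k+b_{\tilde h}),\\
f_k&=\sigma(W_f\tilde u_k+R_fh_k+b_f), & i_k&=\sigma(W_i\tilde u_k+R_ih_k+b_i).
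\end{aligned}$$
The layer inputs are $\tilde u_k^{(1)}=u_k$ and $\tilde u_k^{(l)}=h_{k+1}^{(l-1)}$, and the output is $\hat y_k=W_yh_{k+1}^{(L)}+b_y$. States lie in the invariant set $\|h\|\le2$. The δISS condition of [2] asks that every layer satisfy
$$\rho:=\bar\sigma_f+\tfrac14\|R_f\|+\tfrac14\|R_i\|\bar\phi<1,\tag{2}$$
where $\bar\sigma_f=\sigma(\|[2W_f\ \ 2R_f\ \ b_f]\|)$ bounds $\|f_k\|$ and $\bar\phi=\phi(\|[2W_{\tilde h}\ \ b_{\tilde h}]\|)$ bounds $\|\tilde h_k\|$.

A DGN is a CFN with $R_f=R_i=0$ in all layers, so it satisfies (2). Each state component of a one-layer DGN is a separate scalar system, which we call a *unit*.

For $M\ge1$, let $\mathcal N(L,M)$ be the class of $L$-layer CFNs that satisfy (2) and in which $W_y$ and all matrices $W_f,W_i,W_{\tilde h}$ have norm at most $M$. It contains every DGN with these weight bounds, whatever its widths and biases.

## IV. Approximation and stability properties

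The proofs are collected in the Appendix.

### A. Networks with unrestricted weights

Let $\partial_U$ be the $n_u\times k$ matrix of partial derivatives with respect to the entries of $U$.

**Theorem 1 (Closure of one layer).** For a plant and a finite horizon $N$, the following are equivalent.

1. One-layer DGNs approximate the plant on horizon $N$.
2. Each $G_k$, $1\le k<N$, is a uniform limit of finite sums of functions $\Psi(PU)$, where $\Psi$ is continuous and $P\in\mathbb R^{3\times n_u}$. Both may vary between summands.
3. Each $G_k$, $1\le k<N$, is annihilated by all $4\times4$ minors of $\partial_U$, as a distribution on the interior of $\mathcal U^k$.

In particular, one layer approximates every plant on horizon $N$ if and only if $n_u\le3$ or $N\le4$.

By statement 2, a bank of scalar units is as expressive on a finite horizon as a bank of arbitrary three-input plants of any order. With four inputs, the failure can be complete.

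**Theorem 2 (A four-input plant).** Let $n_u=4$ and
$$y_k=\det[u_{k-4}\ \ u_{k-3}\ \ u_{k-2}\ \ u_{k-1}],\tag{3}$$
with $u_j=0$ for $j<0$. This is the output of a δISS shift register. Suppose the input is random, and its law is unchanged when any one orthogonal matrix is applied to all $u_j$. Then every one-layer DGN satisfies
$$\mathbb E(y_k-\hat y_k)^2=\mathbb E y_k^2+\mathbb E\hat y_k^2\quad\text{for all }k.$$
Moreover, its worst-case error on any horizon $N\ge5$ is at least $1$.

A second layer removes the obstruction. This follows by the standard method of [5]–[7] and is included for completeness.

**Proposition 1 (Two layers).** Two-layer DGNs approximate every plant on every finite horizon. They also approximate, on the infinite horizon, every δISS system (1) whose initial state $x_0\in\mathcal X$ satisfies $w(x_0,0)=x_0$.

### B. Networks with bounded weights

The layer gain in [2] contains the factor $1/(1-\rho)\ge e^{\|b_f\|}$. The next theorem removes the dependence on the biases and shows what this must cost.

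**Theorem 3 (Uniform δISS).** Consider two trajectories of a network in $\mathcal N(L,M)$. Let $s=\|h_0^{\rm a}-h_0^{\rm b}\|$, taken over all layers, and $\delta=\max_{z<k}\|u_z^{\rm a}-u_z^{\rm b}\|$. For $k\ge1$ and every layer $l$,
$$\|h_k^{(l),\rm a}-h_k^{(l),\rm b}\|\le26\sqrt M\left[\left(\frac{\min\{s,k^{-1/2}\}}{\sqrt M}\right)^{3^{1-l}}+\left(\frac{\delta}{\sqrt M}\right)^{3^{-l}}\right].\tag{4}$$
The exponents of $k$ and $\delta$ are optimal, already for DGNs in $\mathcal N(L,1)$ with one unit per layer. Over these networks and their trajectories:

- for $\delta=0$ and each $k$, the supremum of the left side is at least $(k+1)^{-3^{1-l}/2}$;
- for $s=0$ and $\delta\le1$, the supremum, taken also over $k$, is at least $\delta^{3^{-l}}$.

We apply this estimate to the first-order lag
$$y_{k+1}=(1-1/\tau)y_k+u_k/\tau,\qquad y_0=0,\qquad\tau\ge1.\tag{5}$$

**Theorem 4 (Depth and time constant).** Let $0<\varepsilon\le1/4$ and $\theta=\tau^{1/(3^L-1)}$. Errors refer to plant (5) on the infinite horizon.

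1. If a network in $\mathcal N(L,M)$ has error at most $\varepsilon$, then $M\ge\theta/52$.
2. If $\theta^2\ge5/\varepsilon$, then some DGN in $\mathcal N(L,\theta\sqrt{2/\varepsilon})$, with one unit per layer, has error at most $\varepsilon$.

Consequently, for fixed $\varepsilon$ and fixed $M\ge(5/\varepsilon)^{5/2}$, the least depth attaining error $\varepsilon$ is $\log_3\ln\tau+O(1)$ as $\tau\to\infty$.

## V. Examples

### A. A linear memory path

Suppose the units were $h_{k+1}=f(u_k)h_k+g(u_k)$, with arbitrary $f,g$ and $n_u=1$. Then $\hat y_2(1,u_1,u_2)-\hat y_2(-1,u_1,u_2)$ would be symmetric in $u_1,u_2$. For the plant $y_2=u_0u_1$, this difference is $2u_1$. Comparing $(u_1,u_2)=(1,-1)$ and $(-1,1)$ shows that the error is at least $1$. On the other hand, one such unit realizes the recursion (5) for every $\tau$. The hyperbolic tangent is therefore responsible for both the universality in Theorem 1 and the lower bound in Theorem 4.

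### B. A three-input determinant

Let $n_u=3$ and $y_3=\det[u_0\ u_1\ u_2]$, so that $\det(\partial_U)y_3=6$. A unit depends on each $u_j$ through the same two scalar functions, $f$ and $i\tilde h$. At $U=0$, the quantity $\det(\partial_U)\hat y_3$ is thus a combination of determinants whose three columns are drawn from two gradients, and it vanishes. No single layer can approach the third-order Volterra kernel of this plant. Nevertheless, by Theorem 1, single layers approximate $y_3$ uniformly.

### C. A slow lag

For $\tau=10^8$, two layers of one unit each attain error $0.05$ with weights below $64$. One layer of any width needs a weight matrix of norm above $192$ to attain error $1/4$. The constants have not been optimized.

## VI. Conclusion

With unrestricted weights, the least depth at which DGNs approximate all strictly proper plants on all finite horizons is one for $n_u\le3$ and two otherwise. With bounded weights, no fixed depth reproduces all first-order lags, and the attainable time constant is doubly exponential in the depth.

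The positive part of Theorem 1 uses the transient from the zero state and gives no bound on width or weights. We do not know whether it extends to δISS plants on the infinite horizon, or to three-input plants with direct feedthrough.

## Appendix: Proofs

Besides standard functional analysis and the density theorem of [9], we use three published results.

**(F1)** (Ax [12].) If $p_1,\dots,p_n\in g\,\mathbb C[[g]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(g,p_1,\dots,p_n,e^{p_1},\dots,e^{p_n})$ has transcendence degree at least $n$ over $\mathbb C(g)$.

**(F2)** (Ehrenpreis–Malgrange; see [13, Sec. 7.6].) On an open convex set, every smooth solution of a constant-coefficient system $q_1(\partial)G=\dots=q_r(\partial)G=0$ is a locally uniform limit of linear combinations of exponential-polynomial solutions.

**(F3)** (See [14].) A polynomial that vanishes on all complex matrices of rank at most three belongs to the ideal generated by the $4\times4$ minors.

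The last two are needed only for the implication 3 ⇒ 2 of Theorem 1.

**Lemma 1.** Let $\mu_k$ be finite signed Borel measures on $\mathcal U^{k+1}$, $0\le k<N$, such that $\sum_k\int h_{k+1}\,d\mu_k=0$ for every unit started at zero. Then $\mu_0(\mathcal U)=0$. Moreover, for $1\le k<N$, the marginal $\nu_k$ of $\mu_k$ on $(u_0,\dots,u_{k-1})$ satisfies
$$\int\exp\Big(\sum_{j=0}^{k-1}\alpha_j\big(c^\top u_j+e^{b^\top u_j}+t_je^{a^\top u_j}\big)\Big)\,d\nu_k=0\tag{6}$$
for all $a,b,c\in\mathbb C^{n_u}$ and $0<\alpha_0<\dots<\alpha_{k-1}$, where $t_0=0$ and $t_j=\sqrt{1-\alpha_{j-1}/\alpha_j}$.

**Proof of Lemma 1.** For real $a,b,c$, for $g\in(-1,1)$ and for $\eta>0$, consider the unit with
$$f_j=\frac1{1+\eta e^{a^\top u_j}},\qquad i_j=\frac1{1+2\eta e^{b^\top u_j}},\qquad\tilde h_j=\phi\big(\operatorname{artanh}g-\tfrac43\eta\,c^\top u_j\big).$$
At $\eta=0$, its state is $h_{j+1}=g+t_j(g)$, where $t_0=0$ and $t_j(g)=\phi(g+t_{j-1}(g))$.

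The functions $g,t_1(g),t_2(g),\dots$ are algebraically independent. Indeed, suppose $g,t_1,\dots,t_{n-1}$ are. Then the series $p_j=2(g+t_{j-1})$, $1\le j\le n$, are linearly independent and vanish at $g=0$. Since $e^{p_j}=(1+t_j)/(1-t_j)$, the field in (F1) is $\mathbb C(g,t_1,\dots,t_n)$. This completes the induction.

Put $T(t,d)=(t+\phi(d))/(1+t\phi(d))$, $d_0=0$ and $d_{j+1}=h_{j+1}-g-t_j$. The addition formula for $\phi$ gives
$$h_{j+1}=g+t_j+d_{j+1}=\frac{T(t_j,d_j)}{1+\eta e^{a^\top u_j}}+\frac{T(g,-\frac43\eta\,c^\top u_j)}{1+2\eta e^{b^\top u_j}}.\tag{7}$$
By induction, $d_{j+1}$ is a power series in $\eta$ without constant term, and its coefficients are polynomials in $g,t_1,\dots,t_j$.

Differentiate the hypothesis repeatedly at $\eta=0$, which is allowed because $\mathcal U$ is compact. Each derivative gives a polynomial relation among $g,t_1(g),\dots,t_{N-1}(g)$, and that polynomial must be zero. Hence
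$$\sum_k\int h_{k+1}\,d\mu_k=0\tag{8}$$
holds as a formal series in $\eta$, with $h_{k+1}$ defined by (7) and with $g,t_1,\dots,t_{N-1}$ as *independent variables*.

Let $K\ge1$ be the largest index in (8). The variable $t_K$ occurs only in $T(t_K,d_K)$. With $\vartheta=\phi(d_K)$,
$$T(t_K,d_K)=\vartheta+\sum_{n\ge0}(-1)^n(\vartheta^n-\vartheta^{n+2})\,t_K^{n+1}.$$
Therefore the series
$$J_n=\int\frac{\vartheta^n}{1+\eta e^{a^\top u_K}}\,d\mu_K$$
satisfy $J_n=J_{n+2}$ for all $n\ge0$. Since $\eta^n$ divides $J_n$, they all vanish.

From $J_0=0$ we obtain $\int e^{a^\top u_K}d\mu_K=0$ for all $a$, so the marginal of $\mu_K$ on $u_K$ is zero. Thus, for $j=K$, both fractions in (7) integrate to zero. We may delete the term $k=K$ from (8) and repeat the argument. In the end only $k=0$ remains, and its constant term gives $\mu_0(\mathcal U)=0$.

Finally, let $\ell_j$ be the coefficient of $\eta$ in $d_j$. For each $K\ge1$, the coefficient of $\eta^n$ in $J_n$ gives $\int\ell_K^n\,d\nu_K=0$. At $g=1/2$, (7) yields $\ell_0=0$ and
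$$\ell_{j+1}=(1-t_j^2)\ell_j-\big(c^\top u_j+e^{b^\top u_j}+t_je^{a^\top u_j}\big).$$
With $t_j$ as in the statement, the exponent in (6) equals $-\alpha_{K-1}\ell_K$. Summing the exponential series proves (6) for real $a,b,c$. Its left side is entire in $a,b,c$, so (6) also holds for complex values. ∎

**Lemma 2.** If a finite signed Borel measure $\nu$ on $\mathcal U^k$ satisfies all the identities (6), then $\hat\nu(Z):=\int e^{\langle Z,U\rangle}d\nu$ vanishes for every real $Z$ of rank at most three.

**Proof of Lemma 2.** Call $(v,\kappa)\in\mathbb R^{n_u}\times\mathbb R_{>0}$ *generic* if, for $|\nu|$-almost every $U$ and all $p,q\in\mathbb Z^k$,
$$v^\top U(p+\kappa q)=0\quad\Longrightarrow\quad Up=Uq=0.\tag{9}$$
For fixed $U,p,q$ with $(Up,Uq)\ne0$, the expression $v^\top U(p+\kappa q)$ is a nonzero polynomial in $(v,\kappa)$. By Fubini's theorem, Lebesgue-almost every pair is generic.

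Fix a generic pair, vectors $a',b'\in\mathbb R^{n_u}$ and $\xi\in\mathbb R^k$, and integer vectors $m,n$ with
$$0<m_0<\dots<m_{k-1},\qquad0=n_0<\dots<n_{k-1}.$$
Put $\bar\alpha=m+\kappa n$, and let $\bar t_j$ be the corresponding values of $t_j$. For large $\omega$, and with $\mathrm i=\sqrt{-1}$, apply (6) with
$$\alpha=\bar\alpha+\xi/\omega,\qquad c=\mathrm i\omega v,\qquad b=b'-\mathrm i\omega v,\qquad a=a'-\mathrm i\kappa\omega v.$$
Write $x=U^\top v$. The moduli of $e^{a^\top u_j}$ and $e^{b^\top u_j}$ do not depend on $\omega$. Up to a uniform error $O(1/\omega)$, the integrand is therefore
$$e^{\mathrm i\xi^\top x}\sum_{p,q\in\mathbb Z_{\ge0}^k}\pi_{p,q}\,e^{b'^\top Up+a'^\top Uq}\,e^{\mathrm i\omega x^\top(m-p+\kappa(n-q))},$$
where, with $0^0=1$,
$$\pi_{p,q}=\prod_j\frac{\bar\alpha_j^{p_j}(\bar\alpha_j\bar t_j)^{q_j}}{p_j!\,q_j!}\ge0.$$
The series converges absolutely and uniformly in $U$ and $\omega$.

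Average over $\omega\in[\Omega,2\Omega]$ and let $\Omega\to\infty$. By dominated convergence, only the terms with $x^\top(m-p+\kappa(n-q))=0$ survive. By (9), these terms have $Up=Um$ and $Uq=Un$ almost everywhere. Thus
$$\int e^{\mathrm i\xi^\top x}\,\chi(x)\,e^{b'^\top Um+a'^\top Un}\,d\nu=0\quad\text{for all }\xi,$$
where $\chi(x)$ is the sum of the surviving coefficients $\pi_{p,q}$. The function $\chi$ is Borel, bounded and independent of $\xi$. Moreover, $\chi\ge\pi_{m,n}>0$, because $n_0=0$ and $\bar t_j>0$ for $j\ge1$.

By uniqueness of the Fourier transform, the measure $\chi(x)e^{b'^\top Um+a'^\top Un}\nu$ has zero image under $U\mapsto x$. Integrating $e^{\xi^\top x}/\chi(x)$ against this image gives
$$\hat\nu(v\xi^\top+b'm^\top+a'n^\top)=0.\tag{10}$$
This identity does not involve $\kappa$, and by continuity it holds for all $v$.

Scaling $v,b',a'$ by a common factor shows that each homogeneous Taylor term of $\hat\nu$ satisfies (10). Such a term is a polynomial in $m_0$ and the increments of $m$ and $n$, which are arbitrary positive integers. Hence (10) holds for all real $m,n$ with $n_0=0$.

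Every real $Z$ of rank at most three has this form. Choose $v,b',a'$ spanning its column space, with $v$ equal to its first column if that column is nonzero. ∎

**Proof of Theorem 1.** By the Stone–Weierstrass theorem, each $\Psi(PU)$ is a uniform limit of combinations of functions $e^{\langle\Lambda,PU\rangle}=e^{\langle P^\top\Lambda,U\rangle}$. So statement 2 says that $G_k$ lies in the closed span of the functions $e^{\langle Z,U\rangle}$ with $Z$ real and $\operatorname{rank}Z\le3$.

*1 ⇒ 2.* Set $u_k=0$. The state $h_{k+1}$ of a unit then has the form $\Psi(PU)$, where the rows of $P$ are its three weight vectors.

*2 ⇒ 1.* Suppose statement 1 fails. Apply the Hahn–Banach and Riesz theorems on the disjoint union of the sets $\mathcal U^{k+1}$, $k<N$. They give measures as in Lemma 1 with $\sum_k\int G_k\,d\mu_k\ne0$. By Lemmas 1 and 2, every summand is zero, a contradiction.

*2 ⇒ 3.* A minor of $\partial_U$ multiplies $e^{\langle Z,U\rangle}$ by the same minor of $Z$. The resulting distributional equations pass to uniform limits.

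*3 ⇒ 2.* The equations are homogeneous of order four. Replacing $G_k(U)$ by $G_k(rU)$, with $r<1$ close to $1$, and mollifying, we may assume that $G_k$ is a smooth solution on an open cube containing $\mathcal U^k$. By (F2), it is a uniform limit on $\mathcal U^k$ of entire solutions. The homogeneous Taylor terms of these are again solutions. It thus suffices to treat a real homogeneous polynomial solution $G$, of degree $d$.

Suppose $G$ is outside the span of the powers $\langle Z,U\rangle^d$ with $Z$ real of rank at most three. Then some homogeneous polynomial $q$ of degree $d$ has $q(\partial_U)G\ne0$, while
$$q(\partial_U)\langle Z,U\rangle^d=d!\,q(Z)=0$$
for all such $Z$. The identity $q(P^\top\Lambda)=0$ extends to complex $P,\Lambda$. Now (F3) gives $q(\partial_U)G=0$, a contradiction.

Finally, if $n_u\le3$ or $N\le4$, every $Z$ has rank at most three, so statement 2 always holds. Otherwise, Theorem 2 gives a counterexample, with any additional inputs held at zero. ∎

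**Proof of Theorem 2.** The three weight vectors of a unit lie in a hyperplane through the origin of $\mathbb R^4$. Reflecting all inputs in this hyperplane preserves their law and the state of the unit, and changes the sign of (3). Hence $\mathbb E[y_kh_{k+1}]=0$ for every unit, and $\mathbb Ey_k=0$. It follows that $\mathbb E[y_k\hat y_k]=0$, which gives the identity.

For the last claim, let $[u_0\ u_1\ u_2\ u_3]$ be a Haar-distributed orthogonal matrix and let all later inputs be zero. Then $y_4^2=1$, so the mean squared error at time $4$ is at least $1$. ∎

**Proof of Proposition 1.** Set $u_j=0$ for $j<0$. Consider the filters $z_k=\sum_{j\ge0}\lambda^ju_{r,k-j}$, for $\lambda\in(0,1)$ and $1\le r\le n_u$. They are continuous and separate points on the compact space $\mathcal U^{\mathbb N}$ of input histories.

For a δISS plant, let $F_T$ be the output obtained from $x_0$ by applying only $u_{k-T},\dots,u_{k-1}$. These are continuous functions of the history. They converge uniformly as $T\to\infty$, by δISS and the uniform continuity of $o$. Since $w(x_0,0)=x_0$, their limit equals $y_k$. For a general plant on a finite horizon, use instead the disjoint union of the sets $\mathcal U^{k+1}$, and add the filter $\sum_{j=0}^k2^{-j}$ of a constant drive to separate the times.

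In both cases, the Stone–Weierstrass theorem and [9] approximate $y_k$ uniformly by a finite combination of functions $\phi(a^\top z_k+b)$, where $z_k$ now collects finitely many filters.

The unit $h_{k+1}=\lambda\phi(h_k)+\frac12\phi(2\eta u_{r,k})$ satisfies $|h_k|\le\eta/(1-\lambda)$. Hence $h_{k+1}/\eta$ equals the corresponding filter up to $O(\eta^2)$, uniformly in time and input. The constant drive is supplied by a bias. Second-layer units with $i_k=1/2$ and a sufficiently small constant forget gate then produce the functions $\frac12\phi(a^\top z_k+b)$ to any accuracy. ∎

**Proof of Theorem 3.** We first note that $\phi(x)\le x-x^3/8$ on $[0,2]$. The difference $x-x^3/8-\phi(x)$ is nonnegative at both endpoints. Its derivative $\phi(x)^2-3x^2/8$ changes sign once, from positive to negative, because $\phi(x)/x$ decreases. Since $\phi'$ is even and decreasing on $[0,\infty)$, it follows that
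$$|\phi(x)-\phi(x')|\le2\phi(r/2)\le r-r^3/32\quad\text{whenever }|x-x'|\le r\le4.$$

In one layer, let $s_z\le4$ and $\delta_z$ be the norms of the state and layer-input differences at time $z$. As in [2], split each component of the next state difference as
$$f^{\rm a}\big(\phi(h^{\rm a})-\phi(h^{\rm b})\big)+(f^{\rm a}-f^{\rm b})\phi(h^{\rm b})+i^{\rm a}(\tilde h^{\rm a}-\tilde h^{\rm b})+(i^{\rm a}-i^{\rm b})\tilde h^{\rm b}.$$
The first term has modulus at most $\bar\sigma_f(s_z-s_z^3/32)$. Since $\sigma$ is $\frac14$-Lipschitz and $\phi$ is $1$-Lipschitz, the others contribute at most $(\rho-\bar\sigma_f)s_z+\frac32M\delta_z$. Using $\bar\sigma_f\ge1/2$ and $\rho<1$, we obtain
$$s_{z+1}\le\psi(s_z)+\tfrac32M\delta_z,\qquad\psi(r)=r-r^3/64.$$
The function $\psi$ is nonnegative and increasing on $[0,4]$.

Suppose $\delta_z\le\bar\delta$ for $z_0\le z<k$, and put $B=(96M\bar\delta)^{1/3}$. We claim that
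$$s_z\le B+\min\big\{s_{z_0},\sqrt{32/(z-z_0)}\big\},\qquad z_0\le z\le k.\tag{11}$$
This is trivial if $B\ge4$. Otherwise, $r_z=\max\{s_z-B,0\}$ satisfies
$$s_{z+1}\le\psi(B+r_z)+B^3/64\le B+\psi(r_z).$$
Hence $r_{z+1}\le\psi(r_z)\le r_z$. As $\psi(r)^{-2}\ge r^{-2}+1/32$ on $(0,4]$, the claim follows.

Fix $l$ and $k$, and make one of two choices:

- (A) $n=0$ and $\zeta=s$;
- (B) if $k\ge l$, $n=\lfloor k/l\rfloor$ and $\zeta=\sqrt{32/n}$.

In both cases $\zeta^2\le32$. Let $d_0=\delta$. For $1\le j\le l$, let $d_j$ be the largest state difference in layer $j$ at times $jn\le z\le k$. Applying (11) with $z_0=(j-1)n$ gives
$$d_j\le(96Md_{j-1})^{1/3}+\zeta.$$
Define $D_1=(96M\delta)^{1/3}+\zeta$ and $D_j=8(MD_{j-1})^{1/3}$. Then $D_j\ge\max\{d_j,\zeta\}$ by induction, because $\zeta\le(32MD_{j-1})^{1/3}$ and $96^{1/3}+32^{1/3}<8$. With $D=\sqrt{512M}$, we have $D_j/D=(D_{j-1}/D)^{1/3}$. Therefore
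$$d_l\le D(D_1/D)^{3^{1-l}}\le D\big[(\zeta/D)^{3^{1-l}}+(\delta/\sqrt M)^{3^{-l}}\big].$$

Choice (A) gives (4) with $s$ in place of the minimum. Under (B), $n\ge k/(2l)$, so $\zeta/D\le\sqrt{l/(Mk)}$. Since $l^{3^{1-l}/2}\le2^{1/6}$ and $2^{1/6}\sqrt{512}<26$, we obtain (4) with $k^{-1/2}$ in place of the minimum. For $k<l$, that bound exceeds $4$ and holds trivially. This proves (4).

For optimality, take scalar layers with $W_f=W_i=0$, $W_{\tilde h}=1$ and $b_{\tilde h}=0$, and let $b_f,b_i\to\infty$. At each fixed time, the trajectories converge to those of
$$h_{k+1}^{(l)}=\phi(h_k^{(l)})+\phi(\tilde u_k^{(l)}).$$
We compare them with the zero trajectory, using $\phi(x)\ge x-x^3/3$ for $x\ge0$.

With zero input and all initial states equal to $1$, we have $h_k^{(l)}\ge(k+1)^{-3^{1-l}/2}$. For $l=1$, this follows from $\phi(x)\ge x/\sqrt{1+x^2}$. For $l\ge2$, put $r=(k+2)^{-3^{1-l}/2}$. Induction on $l$ and $k$ gives $h_{k+1}^{(l)}\ge\phi(r)+\phi(r^3)\ge r$.

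With zero initial state and constant input $\delta\le1$, the states increase to limits $h_*^{(l)}$. Setting $h_*^{(0)}=\delta$, we have
$$(h_*^{(l)})^3/3\ge h_*^{(l)}-\phi(h_*^{(l)})=\phi(h_*^{(l-1)}).$$
By induction, $h_*^{(l)}\ge\delta^{3^{-l}}$. ∎

**Proof of Theorem 4.** *Lower bound.* Apply the input $1$ in one experiment and $-1$ in another for $T$ steps, and zero afterwards. Let $k=\lfloor\tau/4\rfloor$. As $T\to\infty$, the difference of the plant outputs at time $T+k$ tends to $2(1-1/\tau)^k\ge3/2$. The network outputs must then differ by at least $1-o(1)$.

Apply (4) from time $T$, over $k+1\ge\tau/4$ steps, with $\delta=0$. Writing $p=3^{1-L}/2$, we get
$$1\le26M^{3/2}(M\tau/4)^{-p}.$$
Since $3/2-p=p(3^L-1)\ge1$, this yields $\tau\le4(26M)^{3^L-1}\le(52M)^{3^L-1}$.

*Construction.* Define
$$\lambda_l=\theta^{\,1-3^{L+1-l}}\quad(1\le l\le L+1),\qquad a_l=\sqrt{2^{l-L-1}\varepsilon\lambda_l}\quad(1\le l\le L),$$
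and $a_0=1$. Thus $\lambda_1=1/\tau$, $\lambda_{L+1}=1$ and $\lambda_{l+1}/\lambda_l\ge\theta^2$. Use the DGN with constant gates
$$h_{k+1}^{(l)}=(1-\lambda_l)\phi(h_k^{(l)})+\tfrac12\phi\Big(\frac{2\lambda_la_l}{a_{l-1}}\tilde u_k^{(l)}\Big),\qquad\hat y_k=\frac{h_{k+1}^{(L)}}{a_L}.$$
Its first input weight is at most $1$. The other input weights equal $2\sqrt2\,\theta$, because $\lambda_l^3/\lambda_{l-1}=\theta^2$. Its output weight is $\theta\sqrt{2/\varepsilon}\ge2\sqrt2\,\theta$. The network is therefore in the stated class.

Put $z_k^{(l)}=h_{k+1}^{(l)}/a_l$ and $z_k^{(0)}=u_k$, with all signals zero at negative times. From $|\phi(x)|\le|x|$ we get $|z_k^{(l)}|\le1$. From $|\phi(x)-x|\le|x|^3/3$ and $\lambda_l\le1/2$ we get
$$\big|z_k^{(l)}-(1-\lambda_l)z_{k-1}^{(l)}-\lambda_lz_k^{(l-1)}\big|\le a_l^2/2.$$

Let $H_l$ be convolution with the probability weights $\lambda_l(1-\lambda_l)^j$, $j\ge0$, whose mean is below $1/\lambda_l$. Then $z^{(l)}$ is uniformly within $a_l^2/(2\lambda_l)$ of $H_lz^{(l-1)}$. Each $H_l$ is nonexpansive in the supremum norm, so $\hat y$ is within $\varepsilon/2$ of $H_L\cdots H_1u$.

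Now $(H_1u)_k=y_{k+1}$, and $y$ changes by at most $2/\tau$ per step. Hence
$$|(H_L\cdots H_1u)_k-y_k|\le\frac2\tau\sum_{l=2}^{L+1}\frac1{\lambda_l}\le\frac2{\theta^2-1}\le\frac\varepsilon2.$$
The total error is at most $\varepsilon$.

*Least depth.* The lower bound gives $3^L\ge\ln\tau/\ln(52M)$. Conversely, let $\theta_0=\sqrt{5/\varepsilon}$ and $\tau\ge\theta_0^2$, and take the largest $L$ for which $\theta\ge\theta_0$. Then $3^L\le1+\ln\tau/\ln\theta_0$. Maximality and $3^{L+1}-1\le4(3^L-1)$ give $\theta\le\theta_0^4$. The construction thus has weights at most $\theta_0^5\le M$. ∎
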